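# On the Probability That a Distributed Augmented Lagrangian Method Finds the Global Minimum of a Large Nonconvex Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study when the unmodified accelerated distributed augmented Lagrangians (ADAL) method finds an exact global minimizer of a separable nonconvex problem with $N$ agents and a bounded number of linear coupling constraints. We assume uniformly bounded data, local Lagrangians whose low values are confined to a few nondegenerate, separated wells, and a positive fraction of smooth agents that span the constraints. Local subproblems are solved globally, the penalty is a sufficiently large constant divided by $N$, and the initial point is Gaussian with standard deviation a small power of $N$. If $N$ is large and a weighted count of the agents with nearly tied wells is bounded, we prove that ADAL converges linearly to a global minimizer with probability bounded below independently of $N$. After a small random perturbation of the linear cost terms, the condition on ties holds with any prescribed confidence. A number of restarts independent of $N$ then reaches any accuracy $\varepsilon$ in $O(N\log(N/\varepsilon))$ iterations, although the problem may have exponentially many local minima and a positive duality gap. Two examples show that the guarantee degrades if the penalty constant is too small or too large.**

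***Index Terms*—Augmented Lagrangian (AL), distributed optimization, global optimization, smoothed analysis.**

## I. Introduction

Large systems such as fleets of generators, flexible loads, and production units consist of many agents that share a few resources. Their costs are often nonconvex, because each agent has several distinct operating regimes. The number of local minima can then grow exponentially with the size of the system, and convergence to a local minimum says little about the quality of the resulting decision.

We consider problems of the form

$$
\min\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N A_ix_i=b,\qquad x_i\in\mathcal X_i, \tag{1}
$$

where $\mathcal X_i\subset\mathbb R^{n_i}$ is nonempty and compact, $f_i$ is continuous, and $A_i\in\mathbb R^{m\times n_i}$. Neither $f_i$ nor $\mathcal X_i$ needs to be convex.

Chatzipanagiotis and Zavlanos [1] analyzed the ADAL method of [2] for smooth nonconvex costs and convex local sets. Their theorem concerns a large penalty $\rho$ and an initial point close to a local minimizer. Their experiments suggest more. ADAL often reached better minima than a centralized solver, and smaller penalties gave better solutions. They left the role of $\rho$ open and proposed, as a heuristic, to run several copies of the method and keep the best result.

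We prove that this heuristic is an exact global method on a class of large problems. The class is defined by assumptions (A1)–(A3) in Section III, which require bounded data and dimensions, nondegenerate and separated wells, and enough smooth agents. The bounds depend on a weighted count $K$ of the agents that are nearly indifferent between two wells. For $\rho=\nu/N$ with a sufficiently large constant $\nu$, for large $N$, and for $K\le N^{1/10}$, we obtain three results.

1. From every initial point, all but $O(K^{7/4})$ agents eventually stay within $O(\sqrt K/N)$ of their globally optimal decisions (Theorem 1).
2. From a bounded multiplier and a Gaussian point with standard deviation $N^a$, for a fixed $a\in(0,1/4]$, ADAL converges linearly to an exact global minimizer with probability at least $\exp(-O(K^4))$ (Theorem 2).
3. If the linear cost terms are perturbed by independent uniform noise of small width $\delta$, then $\mathbb EK=O(1/\delta)$. Hence the number of restarts needed for a given confidence does not depend on $N$ (Theorem 3).

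These results are asymptotic, and their constants are large. We do not prove that the unsuccessful runs converge.

### A. Related Literature

For nonconvex AL and alternating direction methods, convergence from arbitrary initial points is known under a range of assumptions [3]–[7]. This includes parallel schemes [6] and fixed-penalty schemes with two nonsmooth blocks [7]. These theorems establish stationarity, or approximate stationarity, rather than global optimality.

Global guarantees for (1) mostly rest on the Shapley–Folkman lemma [8], which bounds the duality gap independently of $N$ [9]. Algorithms that attain such bounds solve a convex relaxation and then recover a primal point [10]–[12]. Decentralized methods for mixed-integer linear programs tighten the coupling constraints [13], [14]. These works do not need our assumptions on wells, but their guarantees contain an additive error that further iterations do not remove. Dey and Xu [15] show that smoothness can make the duality gap vanish asymptotically, and the first estimate of Lemma 2 is an elementary result of that kind. Theorem 2 differs in that the limit is the global minimizer itself, even when the duality gap is positive.

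The idea that only a small core of nearly indifferent variables makes a typical instance hard comes from the study of knapsack problems [16], [17]. Smoothed analysis was introduced in [18]. Beier and Vöcking [19] used anti-concentration of near ties to obtain centralized exact algorithms for perturbed binary programs. The proof of Theorem 3 draws on these ideas. Our contribution is to show that the ADAL iteration resolves the core by itself, without being given the wells, the ties, or the dual solution. We know of no earlier guarantee of this kind for a distributed AL method.

Section II recalls the method, and Section III contains the convergence analysis. Section IV gives two examples on the choice of the penalty.

## II. Preliminaries

Write $F(x)=\sum_if_i(x_i)$ and $r(x)=\sum_iA_ix_i-b$, and let $F^*$ be the optimal value of (1). The local Lagrangians and the dual function are

$$
L_i(x,\lambda)=f_i(x)+\langle\lambda,A_ix\rangle,\qquad g_i(\lambda)=\min_{x\in\mathcal X_i}L_i(x,\lambda),\qquad g(\lambda)=\sum_ig_i(\lambda)-\langle\lambda,b\rangle .
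$$

We use the Shapley–Folkman lemma [8] in the following form. If $Y_1,\dots,Y_N\subset\mathbb R^m$, then every point of $\sum_i\operatorname{conv}Y_i$ is a sum of points $y_i\in\operatorname{conv}Y_i$, with $y_i\in Y_i$ for all but at most $m$ indices.

### A. ADAL algorithm

Let $q$ be the largest number of agents that appear in one coupling constraint. We use the method of [1] with a common stepsize $\tau\in(0,1/q)$, as in [2].

**Algorithm 1: ADAL.** Choose $\lambda^1$ and $x^1$, and put $y_i^1=A_ix_i^1$. Write $r^k=\sum_iy_i^k-b$. For $k=1,2,\dots$:

1. Each agent computes a global minimizer
$$
\hat x_i^k\in\operatorname*{argmin}_{x\in\mathcal X_i}\ L_i(x,\lambda^k)+\frac\rho2\|A_ix-y_i^k+r^k\|^2. \tag{2}
$$
2. Each agent sets $y_i^{k+1}=(1-\tau)y_i^k+\tau A_i\hat x_i^k$.
3. The multiplier becomes $\lambda^{k+1}=\lambda^k+\rho\tau r^{k+1}$.

Ties in (2) may be broken arbitrarily. As in [1], define $\bar\lambda^k=\lambda^k+\rho(1-\tau)r^k$. Since $\bar\lambda^{k+1}=\lambda^k+\rho r^{k+1}$, Step 2 gives

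$$
\bar\lambda^{k+1}=\bar\lambda^k+\rho\tau\,r(\hat x^k). \tag{3}
$$

*Remark 1:* The initial point enters only through the penalty term, so it does not have to lie in the local sets. The decisions $\hat x_i^k$ always do.

## III. Convergence to Global Minimizers

We assume that $g$ has a maximizer $\lambda^d$ and that the following conditions hold for some $\kappa\ge1$.

**A1)** The quantities $m$, $n_i$, $\|A_i\|$, $\|\lambda^d\|$, and $\max_{x\in\mathcal X_i}\|x\|$ are at most $\kappa$.

**A2)** Each agent has at most $\kappa$ nonempty compact sets $Z_{ij}\subset\mathcal X_i$, called *wells*, with three properties.

- (a) For $\|t\|\le1/\kappa$, the function $L_i(\cdot,\lambda^d)+\langle t,\cdot\rangle$ has a minimizer $x_{ij}(t)$ on $Z_{ij}$. At each $x\in Z_{ij}$, it exceeds this minimum by at least $\|x-x_{ij}(t)\|^2/(2\kappa)$.
- (b) At every $x\in\mathcal X_i$ outside the wells, $L_i(x,\lambda^d)\ge g_i(\lambda^d)+1/\kappa$.
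- (c) There are unit vectors $e_{ij}$ such that $\langle A_ie_{ij},A_i(x-x')\rangle\ge1/\kappa$ whenever $x\in Z_{ij}$ and $x'$ lies in another well of agent $i$.

**A3)** There is a set $\mathcal S$ of agents with $\sum_{i\in\mathcal S}A_iA_i^\top\succeq(N/\kappa)I$. For $i\in\mathcal S$, each well $Z_{ij}$ contains the ball of radius $1/\kappa$ around $x_{ij}(0)$, and $f_i$ has a $\kappa$-Lipschitz gradient on this ball.

Condition (A2a) is the usual uniform quadratic growth condition [20]. For a suitable $\kappa$, it holds for a strongly convex cost on a convex well and at an isolated point of $\mathcal X_i$. It also holds near a minimizer of a $C^2$ function over a box under the strong second-order sufficient condition. Condition (A2c) is void for an agent with one well. For small wells, it asks that the points $A_ix_{ij}(0)$ be distinct vertices of their convex hull.

Copying every agent $n$ times and multiplying $b$ by $n$ leaves $\lambda^d$ and $\kappa$ unchanged. The class is also NP-hard. With zero-cost binary agents of weights in $[1,2]$ and equally many agents of cost $x^2/2$, deciding whether $F^*=0$ is a subset sum problem.

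Let $\Delta_i$ be the difference between the two smallest of the numbers $\min_{Z_{ij}}L_i(\cdot,\lambda^d)$, with $\Delta_i=\infty$ if agent $i$ has one well. Define

$$
\gamma_i=1+N\Delta_i,\qquad K=1+\sum_i\gamma_i^{-3/2}.
$$

We call $K$ the *tie number*. For every $t\ge0$,

$$
|\{i:\gamma_i\le t\}|\le Kt^{3/2}. \tag{4}
$$

Throughout this section we fix $a\in(0,1/4]$ and use

$$
\rho=\nu/N,\qquad \nu\ge\nu_0(\kappa,a),\qquad N\ge N_0(\kappa,a,\nu),\qquad 0<\tau<1/q, \tag{5}
$$

where $\nu_0$ and $N_0$ are sufficiently large. Positive constants $c,C$ depend only on $\kappa$, while $C'$ may also depend on $a$ and $\nu$. Their values may change from line to line. A term $o(1)$ tends to zero as $N\to\infty$ for fixed $\kappa,a,\nu$, uniformly in everything else. Taking diagonal entries in (A3) gives $q\ge N/\kappa^3$, so $\tau\le\kappa^3/N$.

The idea of the proof is as follows. The initial point acts on each agent as a private price offset that decays like $(1-\tau)^k$, while the common price settles faster. Most agents are driven to the correct well by the common price. Each nearly tied agent is held in the correct well by its offset with constant probability. When the offsets have decayed, the penalty keeps these agents in place, because it outweighs the duality gap.

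A *pattern* $\pi$ selects one well $Z_{i\pi_i}$ for each agent. Let $g^\pi$ be the dual function with each $\mathcal X_i$ replaced by that well. The first lemma is proved in the Appendix.

**Lemma 1:** Assume (A1)–(A3), and let $B$ be the ball of radius $1/(4\kappa^3)$ around $\lambda^d$. On $B$, each $g^\pi$ is differentiable and strongly concave with modulus $N/\kappa^4$, and $g=\min_\pi g^\pi$. Hence $g$ is strongly concave there with the same modulus. These statements remain true on $B$ if each $f_i$ is replaced by $f_i+\langle z_i,\cdot\rangle$ with $\|z_i\|\le1/(8\kappa^2)$. The maps $x_{ij}(\cdot)$ are $\kappa$-Lipschitz.

Next, we describe the global minimizers.

**Lemma 2:** Assume (A1)–(A3) and (5). Problem (1) is feasible, and $F^*\le g(\lambda^d)+C/N$. Let $x^*$ be any global minimizer. Each $x_i^*$ lies in a well, which we call the *optimal* well of agent $i$. Its other wells are called *wrong*. There is $\lambda^*$ with $\|\lambda^*-\lambda^d\|\le C/N$ such that $\ell_i(x)=L_i(x,\lambda^*)-L_i(x_i^*,\lambda^*)$ satisfies

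$$
\ell_i(x)\ge
\begin{cases}
\|x-x_i^*\|^2/(2\kappa)&\text{in the optimal well},\\
\Delta_i-C/N&\text{in the wrong wells},\\
1/(2\kappa)&\text{outside the wells}.
\end{cases} \tag{6}
$$

Moreover, for $i\in\mathcal S$ and $\|h\|\le1/(2\kappa)$,

$$
x_i^*+h\in\mathcal X_i,\qquad \ell_i(x_i^*+h)\le\kappa\|h\|^2/2. \tag{7}
$$

*Proof:* Suppose that a pattern satisfies $\|\nabla g^\pi(\lambda^d)\|\le C$. By Lemma 1, $g^\pi$ has a maximizer $\lambda^\pi$ in the interior of $B$, and

$$
\|\lambda^\pi-\lambda^d\|\le C/N,\qquad g^\pi(\lambda^\pi)\le g^\pi(\lambda^d)+C/N. \tag{8}
$$

Let $x^\pi$ minimize the Lagrangian at $\lambda^\pi$ over these wells. Then $r(x^\pi)=\nabla g^\pi(\lambda^\pi)=0$. Thus $F(x^\pi)=g^\pi(\lambda^\pi)$, and by (A2a), $x^\pi$ is the unique best feasible point with pattern $\pi$.

Optimality of $\lambda^d$ gives $b\in\sum_i\operatorname{conv}\big(A_i\operatorname{argmin}_{\mathcal X_i}L_i(\cdot,\lambda^d)\big)$. By the Shapley–Folkman lemma, some minimizer of the Lagrangian at $\lambda^d$ has residual of norm at most $2m\kappa^2$. Its pattern satisfies $g^\pi(\lambda^d)=g(\lambda^d)$ and $\|\nabla g^\pi(\lambda^d)\|\le C$. Now (8) gives feasibility and the bound on $F^*$.

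For a global minimizer, it follows that

$$
\sum_i\big[L_i(x_i^*,\lambda^d)-g_i(\lambda^d)\big]=F^*-g(\lambda^d)\le C/N. \tag{9}
$$

All summands are nonnegative, so by (A2b), $x^*$ has a pattern $\pi$. By (A2a), $\sum_i\|x_i^*-x_{i\pi_i}(0)\|^2\le C/N$. Since $r(x^*)=0$, the Cauchy–Schwarz inequality gives $\|\nabla g^\pi(\lambda^d)\|\le C$. Hence $x^*=x^\pi$, and we take $\lambda^*=\lambda^\pi$.

The first line of (6) is (A2a). By (8) and (9), $\ell_i(x)\ge L_i(x,\lambda^d)-g_i(\lambda^d)-C/N$. This gives the third line. It also gives the second line if the optimal well is a lowest well at $\lambda^d$. Otherwise, (9) gives $\Delta_i\le C/N$, and the second line follows after increasing $C$.

Finally, $x_i^*$ is within $C/N$ of $x_{i\pi_i}(0)$. For $i\in\mathcal S$, it is therefore an interior stationary point of $\ell_i$, and (A3) gives (7). ■

From now on, fix such a pair $(x^*,\lambda^*)$ and define

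$$
u_i(x)=A_i(x-x_i^*),\qquad \hat u_i^k=u_i(\hat x_i^k),\qquad w_i^k=y_i^k-A_ix_i^*,
$$

$$
v^k=\bar\lambda^k-\lambda^*,\qquad d_i^k=\rho(\tau r^k-w_i^k),\qquad \eta_i^k=v^k+d_i^k .
$$

Here $v^k$ is the error in the common price, and $d_i^k$ is the private offset of agent $i$. Note that $\|u_i(x)\|\le2\kappa^2$. Let $W_k$ and $D_k$ be the root mean squares of $\|w_i^k\|$ and $\|d_i^k\|$ over the agents. Since $r^k=\sum_iw_i^k$,

$$
\|\tau r^k\|\le\kappa^3W_k,\qquad D_k\le C\rho W_k. \tag{10}
$$

Up to a constant, the objective in (2) is $\Phi_i(x,\eta_i^k)$, where

$$
\Phi_i(x,\eta)=\ell_i(x)+\langle\eta,u_i(x)\rangle+\frac\rho2\|u_i(x)\|^2 .
$$

Since $\Phi_i(x_i^*,\eta)=0$, an agent never selects a point where $\Phi_i(\cdot,\eta_i^k)$ is positive. We record three consequences of (6). First, if $\hat x_i^k$ lies in the optimal well, then

$$
\|\hat x_i^k-x_i^*\|\le2\kappa^2\|\eta_i^k\|,\qquad\|\hat u_i^k\|\le2\kappa^3\|\eta_i^k\|. \tag{11}
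$$

Second, in a wrong well, (A2c) gives $\|u_i(x)\|\ge\kappa^{-2}$. For large $\nu_0$, this yields

$$
\Phi_i(x,\eta)\ge\frac{\gamma_i}N+\frac\rho{4\kappa^4}+\langle\eta,u_i(x)\rangle\qquad\text{in the wrong wells}. \tag{12}
$$

Third, with $c_0=1/(16\kappa^3)$,

$$
\Phi_i(x,\eta)>0\qquad\text{outside the wells, whenever }\|\eta\|\le2c_0. \tag{13}
$$

The next lemma controls the common price while agents jump between wells. Let $\chi(v)=\min\{\|v\|^2,\|v\|\}$, and let

$$
\mathcal O_k=\{i:\ \hat x_i^k\text{ lies in a wrong well and }\gamma_i\le4\kappa^2N\|d_i^k\|\}.
$$

**Lemma 3:** Assume (A1)–(A3), (5), and $K\le N^{1/10}$. If $\max_i\|d_i^k\|\le c_0$, then

$$
\begin{aligned}
\|v^{k+1}\|^2\le{}&\|v^k\|^2-c\nu\tau\chi(v^k)+C\nu\tau D_k^2\\
&+2\rho\tau\sum_{i\in\mathcal O_k}\max\{0,-\langle d_i^k,\hat u_i^k\rangle\}+C\rho^2\tau^2|\mathcal O_k|^2 .
\end{aligned} \tag{14}
$$

*Proof:* We omit the index $k$ and write $\hat r=\sum_i\hat u_i$. By (3),

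$$
\|v^{k+1}\|^2=\|v\|^2+2\rho\tau\langle v,\hat r\rangle+\rho^2\tau^2\|\hat r\|^2. \tag{15}
$$

For the linear term, we use the identity $\langle v,\hat u_i\rangle=\Phi_i(\hat x_i,\eta_i)-\Phi_i(\hat x_i,d_i)$. The first term on its right is nonpositive. For $i\in\mathcal S$, compare $\hat x_i$ with $x_i^*-\vartheta A_i^\top v$, where $\vartheta=1/(4\kappa^2\max\{1,\|v\|\})$. Using (7) and $\rho\kappa\le1$, we get

$$
\Phi_i(\hat x_i,\eta_i)\le(\kappa\vartheta^2-\vartheta)\|A_i^\top v\|^2+\vartheta\kappa\|d_i\|\|A_i^\top v\|
\le-\frac\vartheta2\|A_i^\top v\|^2+\|d_i\|^2 .
$$

By (A3), it follows that $\sum_i\Phi_i(\hat x_i,\eta_i)\le-cN\chi(v)+ND^2$.

If $\hat x_i$ lies in the optimal well, then (6) gives $\Phi_i(\hat x_i,d_i)\ge-C\|d_i\|^2$. If $i\in\mathcal O$, then (12) gives $\Phi_i(\hat x_i,d_i)\ge\langle d_i,\hat u_i\rangle$. In all remaining cases, $\Phi_i(\hat x_i,d_i)\ge0$ by (12) or (13). Therefore,

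$$
\langle v,\hat r\rangle\le-cN\chi(v)+CND^2+\sum_{i\in\mathcal O}\max\{0,-\langle d_i,\hat u_i\rangle\}. \tag{16}
$$

For the quadratic term, we claim that

$$
\|\hat r\|^2\le C\big(N^{14/5}\chi(v)+N^2D^2+|\mathcal O|^2\big). \tag{17}
$$

If $\|v\|>c_0$, this follows from $\|\hat r\|\le2\kappa^2N$. Otherwise, every agent selects a well by (13). Let $n'$ be the number of agents outside $\mathcal O$ that select a wrong well. By (12), each of them satisfies $\gamma_i\le2\kappa^2N(\|v\|+\|d_i\|)$, and hence $\gamma_i\le4\kappa^2N\|v\|$. From (4),

$$
(n')^2\le N^{2/3}(n')^{4/3}\le CN^{2/3}K^{4/3}N^2\|v\|^2\le CN^{14/5}\|v\|^2 .
$$

By (11), $\|\hat r\|\le2\kappa^3N(\|v\|+D)+2\kappa^2(n'+|\mathcal O|)$, which proves (17).

Substitute (16) and (17) into (15). Since $\rho^2\tau^2N^{14/5}=o(1)\,\nu\tau$, we obtain (14). ■

Our first theorem applies to every run of the method.

**Theorem 1:** Assume (A1)–(A3), (5), and $K\le N^{1/10}$, and let $x^*$ be a global minimizer. There is a set of at most $C'K^{7/4}$ agents such that, for every initialization, each agent $i$ outside this set satisfies

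$$
\limsup_{k\to\infty}\|\hat x_i^k-x_i^*\|\le C'\sqrt K/N .
$$

*Proof:* Since $w_i^{k+1}=(1-\tau)w_i^k+\tau\hat u_i^k$, we eventually have $\|w_i^k\|\le3\kappa^2$ and $\|d_i^k\|\le C\rho$ for all $i$. Then $|\mathcal O_k|\le C'K$ by (4), and (14) becomes

$$
\|v^{k+1}\|^2\le\|v^k\|^2-c\nu\tau\chi(v^k)+C'K\tau\rho^2 .
$$

As $K\rho^2=o(1)$, the sequence $v^k$ enters the unit ball and stays there. It follows that $\limsup\|v^k\|^2\le C'K\rho^2$, so eventually $\|\eta_i^k\|\le C'\sqrt K/N$. By (12) and (13), only agents with $\gamma_i\le C'\sqrt K$ can then leave their optimal wells. Now apply (4) and (11). ■

We turn to the main result. Let $s_k=N^a(1-\tau)^{k-1}$, and let $k_1$ be the first index with $s_k\le1$. Then

$$
s_{k_1}\ge\frac12,\qquad \frac{a\ln N}{2\tau}\le k_1\le2+\frac{a\ln N}\tau .
$$

**Theorem 2:** Assume (A1)–(A3), (5), and $K\le N^{1/10}$, and let $x^*$ be any global minimizer of (1). Initialize ADAL with $\|\lambda^1\|\le\kappa$ and $x_i^1=N^a\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors. With probability at least $\exp(-C'K^4)$, for all $k\ge k_1$,

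$$
\|\hat x^k-x^*\|+\|\lambda^k-\lambda^*\|+\|r(\hat x^k)\|+|F(\hat x^k)-F^*|\le C'(1-\tau/2)^{k-k_1}. \tag{18}
$$

*Proof:* We use two parameters, $M$ and $\Lambda=C_0\nu^4K$. The numbers $M$ and $C_0$ are sufficiently large and depend only on $\kappa$. The constants $c,C,C_1,C_2$ below do not depend on these two numbers.

*Step 1: A set of good initial points.* Let $J=\{i:\gamma_i\le\Lambda^2\}$. By (4),

$$
|J|\le K\Lambda^3\le C'K^4\le C'N^{2/5}.
$$

Let $e_i$ be the vector in (A2c) for the optimal well of agent $i$. Consider the following events.

- (E1) $\|\xi_i-Me_i\|\le1$ for every $i\in J$.
- (E2) $\|\xi_i\|^2\le\gamma_i$ for every $i\notin J$.
- (E3) $\max_{i\notin J}\|\xi_i\|\le\ln N$, $\ \sum_{i\notin J}\|\xi_i\|^2\le2\kappa N$, and $\|\sum_{i\notin J}A_i\xi_i\|\le N^{3/5}$.

Event (E1) has probability at least $e^{-C'|J|}$ and is independent of the other two. By Markov's inequality for $\|\xi_i\|^4$, event (E2) fails with probability at most

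$$
C\sum_{i\notin J}\gamma_i^{-2}\le CK/\Lambda\le1/4 .
$$

By Gaussian tail bounds and Chebyshev's inequality, (E3) fails with probability $o(1)$. Thus all three events hold with probability at least $\exp(-C'K^4)$.

We assume from now on that they hold. For large $N$, the bounds in (E3) extend to all agents, with $3\kappa N$ and $2N^{3/5}$ in the last two. Unrolling Step 2 of the algorithm gives

$$
\|w_i^k-s_kA_i\xi_i\|\le2\kappa^2\qquad\text{for all }i,k. \tag{19}
$$

By (E1) and (A2c), for $i\in J$ and $x$ in a wrong well,

$$
-\langle A_i\xi_i,u_i(x)\rangle\ge M/\kappa-2\kappa^3. \tag{20}
$$

*Step 2: The common price settles before the offsets disappear.* For $k\le k_1$, (10) and (19) give

$$
W_k\le Cs_k,\qquad D_k\le C\rho s_k,\qquad\|d_i^k\|\le C\rho s_k(1+\|\xi_i\|)=o(1). \tag{21}
$$

Hence Lemma 3 applies. For $i\in\mathcal O_k\cap J$, (10) and (19)–(21) yield

$$
\langle d_i^k,\hat u_i^k\rangle\ge\rho s_k(M/\kappa-C)\ge0 .
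$$

These agents contribute nothing to the sum in (14).

For $i\in\mathcal O_k\setminus J$, (E2) and (21) give $\gamma_i\le C\nu s_k\sqrt{\gamma_i}$, so

$$
\Lambda<\sqrt{\gamma_i}\le C\nu s_k .
$$

By (4), there are at most $CK\nu^3s_k^3$ such agents, and each has $\|d_i^k\|\le C\rho\nu s_k^2$. There are none unless $C\nu s_k/\Lambda>1$. For large $C_0$, the sum in (14) is therefore at most

$$
CK\nu^4\rho s_k^5\cdot\frac{\nu s_k}\Lambda\le\nu\rho s_k^6 .
$$

Also, $|\mathcal O_k|\le C'N^{2/5}s_k^3$, so $\tau|\mathcal O_k|^2=o(1)s_k^6$. We conclude that, for $k<k_1$,

$$
\|v^{k+1}\|^2\le\|v^k\|^2-c\nu\tau\chi(v^k)+C\nu\tau\rho^2s_k^6. \tag{22}
$$

Feasibility gives $\|b\|\le\kappa^2N$, so $\|r^1\|\le2N^{a+3/5}+\kappa^2N$ and $\|v^1\|\le C'$. Moreover, $\rho^2s_k^6\le\nu^2N^{-1/2}=o(1)$. By (22), $v^k$ enters the unit ball by an iteration $k_0\le C'/\tau$ and remains there through iteration $k_1$. For large $N$, we have $k_0\le k_1/2$. Since $s_{k_1-l}\le(1-\tau)^{-l}$,

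$$
\|v^{k_1}\|^2\le(1-c\nu\tau)^{k_1/2}+C\nu\tau\rho^2\sum_{l\ge1}(1-c\nu\tau)^{l-1}(1-\tau)^{-6l}.
$$

Choose $\nu_0$ so that $c\nu\ge\max\{12,4/a\}$. By Bernoulli's inequality, the first term is at most $N^{-ac\nu/2}\le N^{-2}$. Since $1-c\nu\tau\le(1-\tau)^6(1-c\nu\tau/2)$, the series is at most $C/(\nu\tau)$. Thus

$$
\|v^{k_1}\|\le C\rho,\qquad W_{k_1}\le C. \tag{23}
$$

*Step 3: All agents remain in their optimal wells.* For $k\ge k_1$, put

$$
\omega_k=(1-\tau+\tau/\sqrt N)^{k-k_1}\le(1-\tau/2)^{k-k_1}.
$$

The mean value theorem and the inequality $j(\tau/2)(1-\tau/2)^{j-1}\le1$ give

$$
\omega_k\le(1-\tau)^{k-k_1}+2/\sqrt N\le2s_k+2/\sqrt N. \tag{24}
$$

We prove by induction that, for $k\ge k_1$,

$$
W_k\le C_1\omega_k,\qquad\|v^k\|\le C_2\rho\,\omega_k, \tag{25}
$$

and that every $\hat x_i^k$ lies in its optimal well. We choose $C_1$ and $C_2$ so that (23) implies (25) at $k_1$, and so that $C_2/C_1$ is sufficiently large.

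Suppose that (25) holds for the indices $k_1,\dots,k$, and that all agents selected their optimal wells at $k_1,\dots,k-1$. By (10) and (19),

$$
\|\eta_i^l\|+\|d_i^l\|\le C\rho(1+\|\xi_i\|)=o(1),\qquad k_1\le l\le k. \tag{26}
$$

By (13), every agent selects a well at iteration $k$. If $i\notin J$ and $x$ lies in a wrong well, then (12), (26), and (E2) give

$$
\Phi_i(x,\eta_i^k)\ge\big(\gamma_i-C\nu\sqrt{\gamma_i}\big)/N>0,
$$

because $\sqrt{\gamma_i}>\Lambda$.

Now let $i\in J$. By (11) and (26), $\|\hat u_i^l\|=o(1)$ for $k_1\le l<k$. Hence $w_i^k=(1-\tau)^{k-k_1}w_i^{k_1}+o(1)$. Applying (19) at $k_1$, we obtain

$$
\|w_i^k-s_kA_i\xi_i\|\le4\kappa^2s_k+o(1).
$$

Combine this with (10), (20), (24), and (25). For $x$ in a wrong well,

$$
\langle\eta_i^k,u_i(x)\rangle\ge\rho s_k(M/\kappa-C)-o(1)\rho\ge-o(1)\rho .
$$

The term $\rho/(4\kappa^4)$ in (12) now gives $\Phi_i(x,\eta_i^k)>0$. Thus every agent selects its optimal well at iteration $k$.

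It follows that $\mathcal O_k$ is empty. Lemma 3, (10), and (11) give

$$
\|v^{k+1}\|^2\le(1-c\nu\tau)\|v^k\|^2+C\nu\tau\rho^2W_k^2,
$$

$$
W_{k+1}\le(1-\tau)W_k+C\tau(\|v^k\|+\rho W_k).
$$

By the choice of $C_2/C_1$, the first right-hand side is at most $(1-c\nu\tau/2)C_2^2\rho^2\omega_k^2$. For $c\nu\ge4$, this is at most $C_2^2\rho^2\omega_{k+1}^2$. The second right-hand side is at most $(1-\tau+C\tau\rho)C_1\omega_k$, which is at most $C_1\omega_{k+1}$ for large $N$. This completes the induction.

*Step 4: The rate.* By (10) and (25), $\sum_i\|\eta_i^k\|^2\le CN\rho^2\omega_k^2$. Then (11) bounds both $\|\hat x^k-x^*\|$ and $\|r(\hat x^k)\|$ by $C'\omega_k$. Also,

$$
\|\lambda^k-\lambda^*\|\le\|v^k\|+\rho NW_k\le C'\omega_k .
$$

Finally, $F(\hat x^k)-F^*=\sum_i\ell_i(\hat x_i^k)-\langle\lambda^*,r(\hat x^k)\rangle$, where $0\le\ell_i(\hat x_i^k)\le\|\eta_i^k\|\|\hat u_i^k\|$. This proves (18). ■

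It remains to show that the tie number is typically bounded. The next theorem makes no assumption on the ties of the original problem.

**Theorem 3:** Assume (A1)–(A3). Replace each $f_i$ by $f_i+\langle z_i,\cdot\rangle$, where the $z_i$ are independent and uniform on $[-\delta,\delta]^{n_i}$, and $0<\delta\le\delta_0(\kappa)$ for a sufficiently small $\delta_0$. Every perturbed problem satisfies (A1)–(A3) with $2\kappa$ in place of $\kappa$, and its tie number satisfies

$$
\mathbb EK\le C/\delta .
$$

Consequently, let $\beta,\varepsilon\in(0,1/2)$, let (5) hold for $2\kappa$, and let $N\ge(C/(\beta\delta))^{10}$. Perform

$$
\big\lceil\exp\!\big(C'(\beta\delta)^{-4}\big)\ln(1/\beta)\big\rceil
$$

independent runs of ADAL on the perturbed problem, initialized as in Theorem 2. Stop each after $\lceil C'\tau^{-1}\ln(N/\varepsilon)\rceil$ iterations. Among the outputs with $\|r(\hat x)\|\le\varepsilon$, select one of least cost. With probability at least $1-2\beta$, such an output exists and its cost is at most the optimal value of the perturbed problem plus $\varepsilon$.

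*Proof:* Let $g^z$ be the perturbed dual function. We have $|g^z-g|\le CN\delta$. By Lemma 1 and concavity, $g^z$ has a unique maximizer $\lambda(z)$, and $\|\lambda(z)-\lambda^d\|\le C\sqrt\delta$. Each perturbed local Lagrangian at $\lambda(z)$ differs from $L_i(\cdot,\lambda^d)$ by a linear term of norm at most $C\sqrt\delta$. The well minimizers therefore move by at most $C\sqrt\delta$. For small $\delta_0$, the assumptions hold with the same wells and the constant $2\kappa$.

Fix $i$, and let $z'$ be obtained from $z$ by setting $z_i=0$. The function $g^z-g^{z'}$ is $2\kappa^2$-Lipschitz, so strong concavity gives

$$
\|\lambda(z)-\lambda(z')\|\le C/N. \tag{27}
$$

Condition on all perturbations except $z_i$, which fixes $\lambda(z')$. Define

$$
V_j(z_i)=\min_{x\in Z_{ij}}\big[L_i(x,\lambda(z'))+\langle z_i,x\rangle\big].
$$

Let $j'\ne j$. By (A2c), $V_j-V_{j'}$ increases at rate at least $\kappa^{-3}$ per unit length in the direction $A_i^\top A_ie_{ij}$. Each line in this direction thus meets the set $\{|V_j-V_{j'}|\le t\}$ in length at most $2\kappa^3t$. By Fubini's theorem, this set has probability at most $Ct/\delta$.

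If $\Delta_i\le t$ in the perturbed problem, then (27) gives $|V_j-V_{j'}|\le t+C/N$ for some pair of wells. Hence $\Pr(\gamma_i\le t)\le Ct/(N\delta)$ for $t\ge1$, and

$$
\mathbb E\gamma_i^{-3/2}=\int_1^\infty\tfrac32t^{-5/2}\Pr(\gamma_i\le t)\,dt\le\frac C{N\delta}.
$$

Summing over $i$ proves the bound on $\mathbb EK$.

By Markov's inequality, $K\le C/(\beta\delta)\le N^{1/10}$ with probability at least $1-\beta$. For such a problem, Theorem 2 shows that at least one run satisfies (18), except with probability $\beta$. At the stated iteration, that run has residual and objective error at most $\varepsilon$. ■

*Remark 2:* With $\tau=1/(2N)$, each run takes $O(N\log(N/\varepsilon))$ parallel iterations. The number of runs depends on neither $N$ nor $\varepsilon$. The accuracy is absolute, and it may be arbitrarily smaller than the duality gap.

## IV. Examples on the Choice of the Penalty

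Both examples have the single constraint $\sum_ix_i=b$ and two kinds of agents. A *quadratic* agent has cost $x^2/2$ on $[-1,1]$. A *binary* agent has a linear cost on $\{0,1\}$. If at least half of the agents are quadratic and $\lambda^d=0$, then (A1)–(A3) hold with $\kappa=2$.

First, take $n$ quadratic agents, $n$ binary agents of zero cost, and $b\in[n/4,3n/4]$. Perturb all costs as in Theorem 3. Every binary pattern gives a strict local minimizer, so there are $2^{N/2}$ of them.

**Proposition 1:** Let $0<\delta,\rho\le1/16$. There is $b\in[n/4,3n/4]$ such that, with probability at least $1-4\delta-N\rho$, ADAL has no fixed point. In that event, no run $(y^k,\lambda^k)$ converges, and the duality gap is positive.

*Proof:* At a fixed point, a binary agent at $1$ satisfies $z_i+\lambda\le\rho/2$, and one at $0$ satisfies $z_i+\lambda\ge-\rho/2$. A quadratic agent takes the projection of $-\lambda-z_i$ onto $[-1,1]$.

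Let $j$ be the number of binary agents at $1$. If $j=0$, then $b\le n(2\delta+\rho/2)<n/4$, which is excluded. The case $j=n$ is symmetric. Sort the binary costs as $z_{(1)}\le\dots\le z_{(n)}$. Then

$$
-z_{(j+1)}-\rho/2\le\lambda\le-z_{(j)}+\rho/2 .
$$

All quadratic agents are therefore interior, and $b=j-n\lambda-\sum_{\text{quadratic}}z_i$.

For fixed $z$, summing over $j$ shows that the values of $b$ admitting a fixed point have total length at most $n(2\delta+n\rho)$. Averaging over $b\in[n/4,3n/4]$ proves the probability bound. The limit of a convergent run would be a fixed point, and so would a saddle point of the Lagrangian. ■

Thus a small perturbation does not in general close the duality gap, and $N\rho$ must be bounded away from zero. The second example shows that large values of $N\rho$ reduce the chance of reaching the global minimum, even when the tie number is small.

**Proposition 2:** Fix $a\in(0,1/4]$ and $\nu\ge\max\{16,2/a\}$, and let $H=\lfloor\nu/16\rfloor$. Take $H$ binary agents with costs $(i/N)x$, $i=1,\dots,H$, together with $N-H$ quadratic agents and $b=0$. Then $K\le3$. Run ADAL with $\rho=\nu/N$, $\tau\in(0,1/N)$, $\lambda^1=0$, and $x_i^1=N^a\xi_i$ as in Theorem 2. As $N\to\infty$, the probability of convergence to the unique global minimizer $x^*=0$ is at most $0.98^H+o(1)$.

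*Proof:* We have $K\le1+\sum_{i\ge1}(1+i)^{-3/2}\le3$. Put $p^k=\lambda^k+\rho r^k$. The algorithm gives

$$
p^{k+1}=p^k+\rho\tau(1+\tau)r(\hat x^k)-\rho\tau^2r^k .
$$

With probability $1-o(1)$, we have $\max_i|\xi_i|\le\ln N$ and $|\sum_i\xi_i|\le N^{3/5}$. On this event, $|p^1|\le N^{-1/10}$.

As long as $|p^k|\le N^{-1/10}$, every quadratic response equals $(\rho y_i^k-p^k)/(1+\rho)=o(1)$. Consequently, both $r^k$ and the sum of $y_i^k$ over the quadratic agents are $o(N)$. The binary responses sum to at most $H$, so

$$
|p^{k+1}|\le(1-\nu\tau/2)|p^k|+2H\rho\tau .
$$

The bound $|p^k|\le N^{-1/10}$ therefore persists. For $k\ge k_1$, we obtain

$$
|p^k|\le N^{-a\nu/2}+4H/N\le5H/N .
$$

Binary agent $i$ selects $1$ whenever $i/N+p^k+\rho(1/2-y_i^k)<0$. Since $6H/N<\rho/2$, an agent with $y_i^{k_1}\ge1$ selects $1$ forever. This happens if $\xi_i\ge2$. These $H$ events are independent, and each has probability greater than $0.02$. ■

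## V. Conclusion

We have shown that unmodified ADAL, with a penalty of order $1/N$ and a widely spread random initial point, finds an exact global minimizer with probability bounded below independently of $N$. The result applies to large problems that satisfy (A1)–(A3) and have a bounded tie number. A small random perturbation of the costs supplies the last condition with any prescribed confidence. On this class, the analysis justifies the restart heuristic of [1] and identifies the role of the penalty. It must be large enough to hold the optimal pattern against the duality gap, while much larger values also hold wrong patterns.

It remains open whether almost all runs converge in this regime, and whether the guarantee extends to initial points drawn from the local sets or to a growing number of coupling constraints.

## VI. Appendix

*Proof of Lemma 1:* Adding the growth inequalities in (A2a) for two vectors $t,t'$ gives

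$$
\langle t-t',x_{ij}(t)-x_{ij}(t')\rangle\le-\|x_{ij}(t)-x_{ij}(t')\|^2/\kappa. \tag{28}
$$

In particular, $x_{ij}(\cdot)$ is $\kappa$-Lipschitz.

For $\lambda\in B$, put $t_i=z_i+A_i^\top(\lambda-\lambda^d)$, with $z_i=0$ in the unperturbed case. Then $\|t_i\|<1/(2\kappa^2)$, so $\langle t_i,\cdot\rangle$ varies by less than $1/\kappa$ on $\mathcal X_i$. By (A2b), each local Lagrangian attains its minimum in a well. Hence $g=\min_\pi g^\pi$ on $B$. The well minimizers are unique, so

$$
\nabla g^\pi(\lambda)=\sum_iA_ix_{i\pi_i}(t_i)-b .
$$

For $i\in\mathcal S$, the point $x_{ij}(t_i)$ is interior to the ball in (A3). Thus $\nabla f_i(x_{ij}(t_i))=-A_i^\top\lambda^d-t_i$. If $t_i'$ corresponds to another point $\lambda'\in B$, it follows that

$$
\|t_i-t_i'\|\le\kappa\|x_{ij}(t_i)-x_{ij}(t_i')\| .
$$

Summing (28) over the agents and using (A3), we obtain

$$
\langle\nabla g^\pi(\lambda)-\nabla g^\pi(\lambda'),\lambda-\lambda'\rangle
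\le-\kappa^{-3}\sum_{i\in\mathcal S}\|A_i^\top(\lambda-\lambda')\|^2
\le-\frac N{\kappa^4}\|\lambda-\lambda'\|^2 .
$$

A pointwise minimum of functions that are strongly concave with a common modulus is strongly concave with that modulus. ■
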